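# Cross-validated LASSO in high-dimensional predictive regression: a sharp threshold for spurious predictability

Claude

*Autonomous unpublished manuscript*

**Abstract**

The LASSO penalty in a predictive regression is often chosen by $K$-fold cross-validation with random folds, a practice regarded as safe when the errors are serially independent. We show that it can fail in a correctly specified Gaussian model with i.i.d. errors. The candidates are a fixed number of possibly cointegrated predictors and $p$ irrelevant independent random walks, with $p$ proportional to the sample size $n$. The search extends down to penalties of order $n^{-1/2}$. Let $\rho$ be the multiple correlation between the regression error and the shocks to the stochastic trends. If $\rho^2>K/\{3(K-1)\}$, the cross-validated LASSO is inconsistent: its cross-validated error stays below the error variance while its true forecast error stays above it. The constant is sharp. For $K\ge3$ and exogenous short-run dynamics, the estimator is consistent whenever $\rho^2\le K/\{3(K-1)\}$. We also exhibit the failure with stationary predictors, and give a corrected criterion for use when the endogenous innovations can be estimated.

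Keywords: return predictability, cointegration, LASSO, cross-validation, Stambaugh bias

JEL: C13, C22, C53, C55

## 1 Introduction

This paper studies the LASSO in a predictive regression when its penalty is chosen from the data. Koo, Anderson, Seo and Yao (2020) propose the unmodified LASSO for forecasting stock returns from many predictors, some of them persistent and cointegrated. Their theory prescribes a rate for the penalty. Their simulations and application instead use the cross-validation routine of glmnet, which by default assigns observations to ten folds at random. We ask whether the estimator tuned in this way is consistent.

The question bears on a puzzle that motivates their work: return predictability found in sample tends to vanish out of sample (Welch and Goyal, 2008). Cross-validation is meant to guard against this. The usual justification is that a held-out error is unrelated to the training errors when the errors are serially independent.

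That argument overlooks the regressors. A return shock moves later values of the dividend-price ratio, and those values remain in the training sample. We show that many irrelevant persistent predictors enable the LASSO to read the held-out shock from them.

Our main result locates the point at which this leak outweighs the cost of overfitting. Consider a Gaussian linear system of possibly cointegrated predictors, accompanied by proportionally many irrelevant independent Gaussian random walks. The cross-validated LASSO is inconsistent if the correlation $\rho$ between the regression error and the trend shocks satisfies
$$\rho^2>\frac{K}{3(K-1)}.$$
If returns are pure noise, the cross-validated $R^2$ then stays positive while the out-of-sample $R^2$ stays negative. When the short-run dynamics are exogenous and $K\ge3$, the condition is also necessary, and the equivalence extends to $p$ polynomially larger than $n$. The threshold does not depend on $p/n$. For ten folds it is $|\rho|\approx0.61$.

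Section 2 reviews related work and Section 3 sets out the model. Section 4 gives the threshold, the large sample form of the criterion, and a correction. Section 5 discusses magnitudes for stock returns, and Section 6 concludes. Assumptions and proofs are in Appendix A.

## 2 Relevant literature

The theory of Koo et al. (2020) has been developed by Lee, Shi and Gao (2022) for a fixed number of mixed-root predictors and by Mei and Shi (2024) for many unit roots. Chen, Liao, Mei and Shi (2026) treat folded concave penalties under cointegration. These theories specify the rate of the penalty. Jedhoff et al. (2027) examine LASSO variants under persistence and endogeneity by simulation.

With independent observations, the cross-validated LASSO is well understood. Chetverikov, Liao and Chernozhukov (2021) obtain nearly optimal rates, and Miolane and Montanari (2021) treat Gaussian designs with $p$ proportional to $n$. Correlated errors are a known source of failure (Opsomer, Wang and Yang, 2001). For autoregressions with uncorrelated errors, Bergmeir, Hyndman and Koo (2018) argue that ordinary $K$-fold cross-validation is valid; see also Babii, Ghysels and Striaukas (2023). Lusompa (2025) shows that a finite sample bias remains in that setting. The bias studied here survives in the limit.

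Two papers are closest to this one. Mikusheva and Sølvsten (2023) prove that feedback from errors to future regressors can make least squares inconsistent when there are many autocorrelated controls. The mechanism, a high-dimensional relative of the Stambaugh (1999) bias, is theirs. Our question is whether penalisation and holding out data together remove it. Atanasov, Zavatone-Veth and Pehlevan (2024) show that generalized cross-validation misestimates the risk of ridge regression with correlated samples. Their errors are independent of the regressors, which excludes the feedback studied here.

The proofs use the Gaussian min-max method of Gordon (1988) and Thrampoulidis, Oymak and Hassibi (2015). Our calibration equations extend those of Bayati and Montanari (2012) to dependent rows. Random folds lead to a Kalman recursion with missing observations, to which we apply Jensen's inequality as in Sinopoli et al. (2004). We know of no earlier consistency threshold for the cross-validated LASSO under feedback.

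## 3 Econometric framework: Predictive regression

For $t=1,\dots,n$, let
$$y_t=x_{t-1}'\beta^0+z_{t-1}'\alpha^0+u_t,\qquad \alpha^0=0, \tag{1}$$
where $x_t\in\mathbb R^k$ with $k$ fixed, $z_t\in\mathbb R^p$, and $p/n\to\zeta\in(0,\infty]$. The forecaster does not know which predictors are irrelevant. Starting from $x_{-1}=0$ and $z_{-1}=0$,
$$x_t=\phi x_{t-1}+e_t,\qquad e_t=\sum_{j\ge0}\Psi_j\varepsilon_{t-j},\qquad z_t=\phi z_{t-1}+\nu_t. \tag{2}$$
The pairs $(u_t,\varepsilon_t)$ are i.i.d. Gaussian, with $\operatorname{Var}u_t=1$, $\operatorname{Var}\varepsilon_t=I_k$ and $\vartheta=\mathrm E\varepsilon_tu_t$. The $\nu_t$ are i.i.d. $N(0,I_p)$ and independent of these pairs. The infeasible optimal forecast therefore has mean squared error one.

The leading case is $\phi=1$. Then $x_t$ has cointegrating rank $k-\operatorname{rank}\Psi(1)$, where $\Psi(1)=\sum_j\Psi_j$. The regression is balanced when $\beta^0$ is zero or a cointegrating vector, but any fixed $\beta^0$ is allowed.

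Define $\rho$ as the length of the projection of $\vartheta$ on the row space of $\Psi(1)$. It is the multiple correlation of $u_t$ with the trend shocks $\Psi(1)\varepsilon_t$. The converse part of our result uses the following restriction.

**Condition E** (exogenous short-run dynamics). After a nonsingular linear transformation of $x_t$, we have $e_t=(\varepsilon_{1t}',s_t')'$. Here $\varepsilon_t=(\varepsilon_{1t}',\varepsilon_{2t}')'$, the process $s$ depends only on $\varepsilon_2$, and $\vartheta=(\varrho',0')'$.

Under Condition E, $\rho=\|\varrho\|_2$. It covers the standard predictive regression on an endogenous random walk, and triangular cointegrated systems with exogenous equilibrium errors.

## 4 Cross-validated selection of the penalty

The LASSO on a training set $T\subset\{1,\dots,n\}$ minimises
$$\frac1{2|T|}\sum_{t\in T}(y_t-x_{t-1}'\beta-z_{t-1}'\alpha)^2+\lambda(\|\beta\|_1+\|\alpha\|_1). \tag{3}$$
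Each date is assigned independently and uniformly to one of $K$ folds. Let $\hat y_t(\lambda)$ be the prediction of $y_t$ from the fit that omits its fold, and put
$$\mathrm{CV}(\lambda)=\frac1n\sum_{t=1}^n\{y_t-\hat y_t(\lambda)\}^2.$$

Write $\ell_n=\ln(2+p/n)$ and $\lambda_n=\sqrt{\ell_n/n}$. The search interval is $[\theta_0\lambda_n,\bar\lambda_n]$, where $\theta_0>0$ is fixed, $\bar\lambda_n/\lambda_n\to\infty$ and $\bar\lambda_n\|\beta^0\|_1\to0$. We allow any $\hat\lambda$ that minimises $\mathrm{CV}$ over this interval up to $o_p(1)$. This includes the one-standard-error rule whenever its tolerance vanishes.

Let $(\hat\beta,\hat\alpha)$ be the full-sample LASSO at $\hat\lambda$. We evaluate it by
$$\mathcal E_1=\|\hat\beta-\beta^0\|_2^2+\|\hat\alpha\|_2^2,\qquad \mathcal E_2=\frac1n\sum_{t=1}^n\{x_{t-1}'(\hat\beta-\beta^0)+z_{t-1}'\hat\alpha\}^2,$$
and by $\mathrm{FMSE}=\mathrm E(y_{n+1}-x_n'\hat\beta-z_n'\hat\alpha)^2$.

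### 4.1 The threshold for consistency

**Proposition 1** *Let $\phi=1$, and let **A1**–**A3** in Appendix A hold.*

*(a) Suppose that $\zeta<\infty$ or that Condition E holds. If $\rho^2>K/\{3(K-1)\}$, there is $\delta>0$ such that*
$$\Pr\{\mathrm{CV}(\hat\lambda)\le1-\delta,\ \mathcal E_1\ge\delta,\ \mathcal E_2\ge\delta\}\to1,\qquad \liminf_{n\to\infty}\mathrm{FMSE}\ge1+\delta. \tag{4}$$

*(b) Suppose that Condition E holds and $K\ge3$. If $\rho^2\le K/\{3(K-1)\}$, then $\mathrm{CV}(\hat\lambda)\to1$ and $\mathcal E_1+\mathcal E_2\to0$ in probability.*

**Proof.** See Appendix A. ■

The failure in (a) is caused by the tuning rule. By Lemma 6, the deterministic choice $\lambda=\ln p/\sqrt n$ of Koo et al. (2020) makes $\mathcal E_1+\mathcal E_2$ vanish in the same model.

Unit roots are not essential. The next result has geometrically mixing predictors and i.i.d. errors.

**Proposition 2** *Let $0<\phi<1$, $k=1$ and $e_t=\varepsilon_t$, and let **A1**–**A3** hold. If $\vartheta^2>2K/\{3(K-1)\}$, there are $\zeta_0<\infty$ and $\bar\theta>0$ such that (4) holds for some $\delta>0$ whenever $\zeta_0\le\zeta<\infty$ and $\theta_0\le\bar\theta$.*

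**Proof.** See Appendix A. ■

### 4.2 Large sample form of the criterion

At penalties of order $\lambda_n$, the LASSO combines the irrelevant series into a two-sided smoother. It can then use as a predictor the deviation of $x_{t-1}$ from a two-sided average of $x$. This deviation is correlated with $u_t$ even if row $t$ has been deleted, because later rows contain $\varepsilon_t$.

To describe the limit, let $\pi$ be the training fraction, equal to $1-1/K$ for a fold and to $1$ for the full sample. On the integers, take i.i.d. Bernoulli($\pi$) variables $w_t$ and i.i.d. standard normal variables $h_t$, independent of each other and of the data. For $\kappa>0$, define
$$W=\operatorname{diag}(w_t),\qquad (D\mu)_t=\mu_t-\phi\mu_{t-1},\qquad L=(W+\kappa D'D)^{-1}.$$
The inverse is constructed in Lemma 1. Write $\langle M\rangle=\mathrm EM_{00}$. The symbols $\mathrm E_0$ and $\langle M\rangle_0$ denote expectations with $w_0$ set to zero.

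Let $\bar ea$ be the sequence $(e_{t-1}'a)_t$, and put $\bar\mu(a)=L(Wu+\kappa D'\bar ea)$. Let $a_\kappa$ minimise
$$Q(a)=\mathrm E\big[w_0\{u_0-\bar\mu_0(a)\}^2+\kappa\{D\bar\mu(a)-\bar ea\}_0^2\big],$$
and set
$$r=\mathrm E\{D\bar\mu(a_\kappa)-\bar ea_\kappa\}_0^2,\qquad \gamma_1=\langle LW\rangle,\qquad\gamma_2=\langle LWLW\rangle.$$

For $\kappa\in\mathcal K=\{\kappa:\gamma_1<\zeta\}$ and a standard normal $\mathcal N$, define $q$, $\chi$ and $\tau\ge0$ by
$$\zeta\Pr(|\mathcal N|>q)=\gamma_1,\qquad \chi=\chi(q)=\frac{\mathrm E(|\mathcal N|-q)_+^2}{\Pr(|\mathcal N|>q)},\qquad \tau^2=\frac{\chi r}{\gamma_1-\chi\gamma_2}. \tag{5}$$
If $\zeta=\infty$, set $\chi=\tau=0$. The limiting fitted error and held-out loss are
$$\mu^\kappa=\bar\mu(a_\kappa)+\tau\kappa LD'h,\qquad \mathcal C(\kappa)=\mathrm E_0(u_0-\mu_0^\kappa)^2. \tag{6}$$

Lemma 5 shows that the mean loss on each fold is $\mathcal C(\kappa)+o_p(1)$, with $\kappa$ large when $\lambda/\lambda_n$ is large. For $\phi=1$, Lemma 3 gives
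$$\mathcal C(\kappa)=1+\frac{1-3\pi\rho^2+o(1)}{4\sqrt{\pi\kappa}}\qquad(\kappa\to\infty). \tag{7}$$
A little overfitting is thus rewarded when $3\pi\rho^2>1$. The converse requires an inequality valid for every $\kappa$, which Lemma 3 also supplies.

### 4.3 A corrected criterion

The leak passes only through $\vartheta'\varepsilon_t$. This suggests removing that component from the validation target, in the spirit of the augmented regression of Amihud and Hurvich (2004).

**Proposition 3** *Let **A1**–**A3** hold, and let $\hat f_t$ satisfy $n^{-1}\sum_t(\hat f_t-\vartheta'\varepsilon_t)^2\to0$ in probability. Choose $\hat\lambda$ with $\mathrm{CV}$ replaced by $n^{-1}\sum_t\{y_t-\hat f_t-\hat y_t(\lambda)\}^2$. Then $\mathcal E_1+\mathcal E_2\to0$ in probability, for every $K\ge2$ and every $\|\vartheta\|_2<1$.*

**Proof.** See Appendix A. ■

The LASSO fits themselves are unchanged. In a balanced regression under Condition E with observed endogenous trends, $\hat f_t$ can be the fitted value from regressing $y_t$ on their contemporaneous differences. One needs to know which predictors are endogenous, but not which are relevant.

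## 5 Stock return predictability

The critical correlations in Proposition 1 are as follows.

| Folds $K$ | 3 | 5 | 10 | $K\to\infty$ |
|---|---|---|---|---|
| Critical $\rho$ | 0.707 | 0.645 | 0.609 | 0.577 |

Estimated correlations between monthly return shocks and dividend-price shocks exceed 0.9 in absolute value (Stambaugh, 1999; Campbell and Yogo, 2006), which is above every entry.

To gauge the size of the effect, take $\phi=1$, impose Condition E, and evaluate the limit formulas at $\pi=1$, which corresponds to many folds. With $\gamma=\gamma_1=(1+4\kappa)^{-1/2}$,
$$\mathcal C=\frac{\rho^2}{1+\gamma}+(1-\rho^2)\Big(1+\frac\gamma2\Big)+\kappa\tau^2\,\frac{\gamma(1+\gamma)}{2(1-\gamma)}.$$
For $\rho^2=0.9$, $\zeta=1/2$ and $\gamma=0.2$, this is about 0.93. An unpredictable return thus receives a limiting cross-validated $R^2$ of about 7%. For $\zeta=\infty$ and the same $\rho$, the infimum over $\gamma$ is 0.60.

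These figures are values of the limit, not simulation results. They do not call into question the out-of-sample comparisons of Koo et al. (2020), which use twelve predictors and genuine forecasts. They concern the use of such a procedure with a large panel of persistent predictors.

## 6 Conclusion

Serially independent errors do not justify random-fold cross-validation in a high-dimensional predictive regression. In the Gaussian unit root model with exogenous short-run dynamics and $K\ge3$, the cross-validated LASSO is consistent exactly when $\rho^2\le K/\{3(K-1)\}$. When $p$ is proportional to $n$, failure above this threshold holds for general linear short-run dynamics.

The analysis uses independent Gaussian irrelevant predictors and independent fold labels, with no intercept or standardisation. It does not cover contiguous folds. The consistency statements concern coefficient error and in-sample prediction error, and we have not proved that $\mathrm{FMSE}\to1$ below the threshold. The converse for $K=2$ also remains open.

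## A Proofs

**Assumptions**

**A1** Equations (1)–(2) hold with the centred Gaussian innovations of Section 3. Moreover $\|\vartheta\|_2<1$, $\Psi_0$ is nonsingular and $\sum_jj\|\Psi_j\|<\infty$. None of $k,\beta^0,\phi,\vartheta,\Psi_j$ depends on $n$.

**A2** $p/n\to\zeta\in(0,\infty]$ and $\ln p=O(\ln n)$. Either $\phi=1$, or else $0<\phi<1$, $k=1$, $e_t=\varepsilon_t$ and $\zeta<\infty$.

**A3** $K\ge2$ is fixed. The fold labels are i.i.d. uniform and independent of the data. The search interval and $\hat\lambda$ are as in Section 4. All estimators are measurable functions of the labels and $(y_t,x_{t-1},z_{t-1})_{t\le n}$, and in Proposition 3 also of the $\hat f_t$.

**Notation.** For vectors, $|\cdot|$ is the Euclidean norm. Positive constants $c,C$ do not depend on $n$, and "w.p.a.1" means with probability approaching one. Put $\eta_t=u_t-\vartheta'\varepsilon_t$, which is independent of the process $\varepsilon$.

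Fix a training set $T$, either the complement of a fold or the full sample. In finite samples $W,D,L$ are $n\times n$ matrices, with $w_t=1\{t\in T\}$ and the convention $\mu_0=0$. Put $V=I-W$ and $S=D^{-1}$. The design matrices are $X=SE$ and $Z=SG$, where $E$ and $G$ have rows $e_{t-1}'$ and $\nu_{t-1}'$. With $a=\beta-\beta^0$, $\mu=S(Ea+G\alpha)$ and $\Lambda=|T|\lambda$, criterion (3) is proportional to
$$\tfrac12|W(u-\mu)|^2+\Lambda\|\alpha\|_1+\Lambda\|\beta^0+a\|_1. \tag{8}$$
Its minimiser is denoted by $(\hat a,\hat\alpha)$, with fitted error $\hat\mu$.

Let $t'$ be the last training date before $t$, or $0$ if there is none. Iterating $\mu_t=\phi\mu_{t-1}+(D\mu)_t$ back to $t'$ gives, for $J\ge1$,
$$\sum_{t\notin T,\ t-t'\le J}\mu_t^2\le2J^2(|W\mu|^2+|D\mu|^2). \tag{9}$$

Let $T_2=\{t:t-1,t\in T\}$. W.p.a.1,
$$|u|^2+\|E\|^2\le Cn,\quad |T_2|\ge cn,\quad \sum_{t\in T_2}e_{t-1}e_{t-1}'\succeq cnI,\quad \max_t(t-t')\le C\ln n.$$
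We work on this event. On $T_2$, the vector $D\mu$ is determined by $W\mu$. Together with (9), this shows that every $\mu=S(Ea+m)$ satisfies
$$\sqrt n|a|+|D\mu|+|\mu|/\ln n\le C(|W\mu|+|m|). \tag{10}$$

Let $\Pi$ project on the columns of $WX$. Put $A=(I-\Pi)WS$ and $\bar u=(I-\Pi)Wu$. Then
$$\mathcal L(m):=\min_a\tfrac12|W\{u-S(Ea+m)\}|^2=\tfrac12|\bar u-Am|^2.$$
Call the minimiser $a(m)$, and put $\mu(m)=S\{Ea(m)+m\}$. Both maps are affine, and $W\{\mu(m)-\mu(\tilde m)\}=A(m-\tilde m)$.

Finally, for an independent $h\sim N(0,I_n)$, define
$$\Gamma=A'A(A'A+\kappa I)^{-1},\quad d_i=\operatorname{tr}\Gamma^i,\quad m_0=(A'A+\kappa I)^{-1}A'\bar u,\quad m^*=m_0+\tau(I-\Gamma)h.$$
The vector $m^*$ minimises $\mathcal L(m)+\kappa|m-\tau h|^2/2$.

### A.1 Propositions

**Proof of Proposition 1.** Apply Lemma 5 to each fold. Uniformly on any interval $[\theta_1\lambda_n,\theta_2\lambda_n]$,
$$\mathrm{CV}(\lambda)=\frac1K\sum_{j=1}^K\mathcal C\{\kappa_j(\lambda)\}+o_p(1). \tag{11}$$
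The $\kappa_j$ lie in a compact subset of $\mathcal K$ whose minimum tends to infinity with $\theta_1$. By Lemma 6, for every $\delta>0$ there is $\theta_*$ such that, w.p.a.1,
$$\mathrm{CV}(\lambda)\ge1-\delta\quad\text{for all }\lambda\in[\theta_*\lambda_n,\bar\lambda_n]. \tag{12}$$

(a) By (7), $\mathcal C(\kappa)<1$ for all large $\kappa$. Continuity and (11) give $\theta\ge\theta_0$ and $\delta>0$ with $\mathrm{CV}(\theta\lambda_n)\le1-3\delta$ w.p.a.1. Hence $\mathrm{CV}(\hat\lambda)\le1-2\delta$, and (12) places $\hat\lambda$ in $[\theta_0\lambda_n,\theta_*\lambda_n]$ w.p.a.1.

Now apply Lemma 5 to the full sample on this interval. The process $\mu^\kappa$ contains the independent summand $LW\eta$, so $\mathrm E(\mu_0^\kappa)^2>0$. If $\zeta<\infty$, then $\tau>0$ by (5) and (13). Under Condition E, $a_\kappa\ne0$ by Lemma 3(i). By compactness, $\mathcal E_1$ and $\mathcal E_2$ are bounded away from zero w.p.a.1.

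The forecast error equals $u_{n+1}-\phi\hat\mu_n-\hat a'e_n-\hat\alpha'\nu_n$. Condition on the labels, on $u_t$ for $t\le n$, and on $(\varepsilon_t,\nu_t)$ for $t<n$. These determine the estimator. The conditional variance of the forecast error is
$$1+\hat a'\Psi_0(I-\vartheta\vartheta')\Psi_0'\hat a+|\hat\alpha|^2\ge1+c\,\mathcal E_1.$$
Taking expectations and reducing $\delta$ proves (4).

(b) Lemma 3(i)–(ii) gives $\mathcal C>1$ on $\mathcal K$. For any fixed $\theta_2>\theta_0$, (11) therefore gives $\delta>0$ with $\mathrm{CV}\ge1+2\delta$ on $[\theta_0\lambda_n,\theta_2\lambda_n]$ w.p.a.1. Since $\mathcal C(\kappa)\to1$, (11) also gives $\inf\mathrm{CV}\le1+o_p(1)$.

It follows that $\hat\lambda/\lambda_n\to\infty$ in probability. Then (12) gives $\mathrm{CV}(\hat\lambda)\to1$, and Lemma 6 for the full sample gives $\mathcal E_1+\mathcal E_2\to0$. ■

**Proof of Proposition 2.** By Lemma 4, there are $\kappa'<\kappa''$ such that $\mathrm E_0\{u_0-\bar\mu_0(a_\kappa)\}^2<1$ on $[\kappa',\kappa'']$. This quantity does not depend on $\zeta$, and neither do $r,\gamma_1,\gamma_2$.

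As $\zeta\to\infty$, we have $\chi\to0$, $\tau\to0$ and $q^2/\ln(2+\zeta)\to2$, uniformly on this interval. Hence $\mathcal C<1$ there for large $\zeta$, and the function $\theta(\kappa)$ of Lemma 5 tends to $\sqrt{2\kappa^2r}/\pi$.

This limit is positive and strictly increasing. Indeed, in the singular basis of $A$, Cauchy–Schwarz gives
$$\frac{d}{d\kappa}\,\kappa^2|m_0|^2=2\kappa\, m_0'\Gamma m_0\ge\frac{2\kappa^2|m_0|^4}{|\bar u|^2},$$
which is at least $cn$ on $[\kappa',\kappa'']$ w.p.a.1 by Lemma 1.

Choose $\bar\theta$ strictly between the limits of $\theta(\kappa')$ and $\theta(\kappa'')$. For large $\zeta$, Lemma 5 gives $\mathrm{CV}(\bar\theta\lambda_n)\le1-3\delta$ w.p.a.1, for some $\delta>0$. The rest follows the proof of Proposition 1(a). ■

**Proof of Proposition 3.** By the triangle inequality, replacing $\hat f_t$ by $\vartheta'\varepsilon_t$ changes the square root of the criterion by $o_p(1)$, uniformly in $\lambda$. The resulting criterion is $\mathrm{CV}$ with $\eta$ in place of the held-out $u$.

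When $w_0=0$, the variable $\eta_0$ is independent of $\mu_0^\kappa$. The limit function is therefore
$$1-|\vartheta|^2+\mathrm E_0(\mu_0^\kappa)^2.$$
Its last term is positive because of the summand $LW\eta$. It vanishes as $\kappa\to\infty$ by Lemmas 3 and 4. The proof of Proposition 1(b) now applies with $1-|\vartheta|^2$ in place of $1$. ■

### A.2 Lemmata

**Lemma 1** *Treat $\tau$ as a free parameter in $m^*$ and in (6). Uniformly for $(\kappa,\tau)$ in compact subsets of $(0,\infty)\times[0,\infty)$, in probability,*
$$d_i/n\to\gamma_i,\qquad |m_0|^2/n\to r,\qquad a(m^*)\to a_\kappa,\qquad |\mu(m^*)|^2/n\to\mathrm E(\mu_0^\kappa)^2,$$
*and, for $f=u$ and $f=\eta$,*
$$|V\{f-\mu(m^*)\}|^2/n\to(1-\pi)\mathrm E_0(f_0-\mu_0^\kappa)^2.$$
*The limits are continuous, and*
$$\kappa r\ge(1-|\vartheta|^2)(\gamma_1-\gamma_2)>0. \tag{13}$$

**Proof of Lemma 1.** We first construct $L$. If $\phi<1$, the spectrum of $W+\kappa D'D$ lies in $[\kappa(1-\phi)^2,1+4\kappa]$. A Neumann series then approximates $L$ geometrically by banded matrices that depend only on nearby labels.

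If $\phi=1$, elimination from both ends of the tridiagonal system gives
$$P^-_{t+1}=\frac{\kappa(P_t^-+w_t)}{\kappa+P_t^-+w_t},\qquad L_{tt}=\frac1{P_t^-+w_t+P_t^+},\qquad L_{st}=\frac{\kappa L_{s+1,t}}{\kappa+P_s^-+w_s}\quad(s<t). \tag{14}$$
Here $P^+$ obeys the mirror recursion. In the sample, $P_1^-=\kappa$ and $P_n^+=0$.

The recursion is non-expansive, and at each training date its Lipschitz constant is at most $\kappa/(\kappa+1)$. It therefore has a unique stationary solution, which defines $L$ on the integers. The variables $P_0^-,w_0,P_0^+$ are independent. Moreover $1/P_t^-\le1+(t-t')/\kappa$, and each training date between $s$ and $t$ contributes a factor of at most $\kappa/(\kappa+1)$ to $L_{st}/L_{tt}$.

In both cases, all moments of $\sup_\kappa|L_{st}|$ over a compact set decay geometrically in $|s-t|$. The sample entries approach the stationary ones away from the two ends. By the ergodic theorem, $n^{-1}\operatorname{tr}M\to\langle M\rangle$ for every product $M$ of $L,W,V$ and Toeplitz matrices with summable coefficients. Since $\partial_\kappa L=-LD'DL$, the same bounds make the convergence locally uniform and the limit continuous.

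Put $\Gamma_0=I-\kappa DLD'$. This equals $S'WS(S'WS+\kappa I)^{-1}$ and is similar to $LW$. Since $S'WS-A'A$ is positive semidefinite of rank at most $k$, interlacing gives $|d_i-\operatorname{tr}(LW)^i|\le k$.

The pair $(a^*,\mu^*)=(a(m^*),\mu(m^*))$ minimises $|W(u-\mu)|^2+\kappa|D\mu-Ea-\tau h|^2$. Hence
$$\mu^*=L\{Wu+\kappa D'(Ea^*+\tau h)\},\qquad E'\Gamma_0Ea^*=E'DLWu-\tau E'\Gamma_0h.$$
At $\tau=0$ we have $m_0=D\mu^*-Ea^*$. Inequality (10) gives $\|L\|\le C\ln^2n$, and also
$$a'E'\Gamma_0Ea=\min_\mu\{|W\mu|^2/\kappa+|D\mu-Ea|^2\}\ge cn|a|^2.$$

The remaining quantities are thus continuous functions of $\tau$ and finitely many normalised quadratic forms in $(u,\eta,E,h)$. This Gaussian vector has a covariance matrix of bounded norm. Given the labels, the matrices of these forms and their $\kappa$-derivatives have norm $O(\ln^Cn)$, so each normalised form has variance $O(\ln^Cn/n)$.

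Chebyshev's inequality on a grid of polylogarithmic size shows that each form is uniformly close to its conditional mean. These means are traces of the kind just treated, which proves the convergence.

Finally, the contribution of $\eta$ to $\kappa r$ is $(1-|\vartheta|^2)\kappa\langle WLD'DLW\rangle$. It is positive, and $\kappa\langle WLD'DLW\rangle=\gamma_1-\gamma_2$. ■

The next lemma holds for any deterministic $A$ and $\bar u$. When $d_1<p$, define the sample analogues of (5):
$$p\Pr(|\mathcal N|>q_n)=d_1,\quad \chi_n=\chi(q_n),\quad R^2=\frac{|m_0|^2}{1-\chi_nd_2/d_1},\quad \tau_n^2=\frac{\chi_nR^2}{d_1},\quad \Lambda(\kappa)=q_n\kappa R.$$

**Lemma 2** *Suppose that $c\le\kappa\le C$, $|\bar u|^2\le Cn$, $|m_0|^2\ge cn$, $cn\le d_1\le(1-c)p$ and $\ln p\le C\ln n$. Put $\Phi(\alpha)=\mathcal L(G\alpha)+\Lambda(\kappa)\|\alpha\|_1$, and define $m^*$ with $\tau=\tau_n$. Let $F$ satisfy*
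$$|F(m)-F(\tilde m)|\le|A(m-\tilde m)|+|m-\tilde m|.$$
*With probability at least $1-C'\exp(-n^{c'})$, every $\alpha$ with $\Phi(\alpha)\le\min\Phi+n^{2/3}$ satisfies*
$$\big||\alpha|-\tau_n\big|\le C'n^{-1/6},\qquad |F(G\alpha)-\mathrm EF(m^*)|\le C'n^{1/3}.$$
*The constants $c',C'$ depend only on $c,C$.*

**Proof of Lemma 2.** We drop the subscript $n$. Let $g\sim N(0,I_p)$ be independent of $h$. For a compact set $\mathcal S$ of pairs $(\alpha,m)$, put
$$U_1=\min_{\mathcal S}\max_{|\omega|\le1}\omega'(G\alpha-m),\qquad U_2=\min_{\mathcal S}\max_{|\omega|\le1}\{|\alpha|h'\omega-|\omega|g'\alpha-\omega'm\}.$$
The Gaussian min-max theorem states that $\Pr(U_1<t)\le2\Pr(U_2\le t)$. For convex $\mathcal S$, it also states that $\Pr(U_1>t)\le2\Pr(U_2\ge t)$ (Gordon, 1988; Thrampoulidis et al., 2015). The variable $m$ enters only the deterministic term, so it is simply part of the index in Gordon's comparison.

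Let $\mathcal A=\{(\alpha,m):|m-|\alpha|h|\le g'\alpha\}$. Letting $t\downarrow0$ gives
$$\Pr(m=G\alpha\text{ somewhere in }\mathcal S)\le2\Pr(\mathcal S\cap\mathcal A\ne\emptyset), \tag{15}$$
and, for convex $\mathcal S$,
$$\Pr(m=G\alpha\text{ nowhere in }\mathcal S)\le2\Pr(\mathcal S\cap\mathcal A=\emptyset). \tag{16}$$
Inequality (15) extends to closed sets by monotone limits.

*Step 1: concentration.* Let $\tilde g_j=\operatorname{sgn}(g_j)(|g_j|-q)_+$. Gaussian integration by parts gives $\mathrm Eg'\tilde g=d_1$. Since $g'\tilde g=|\tilde g|^2+q\|\tilde g\|_1$, we obtain
$$\mathrm E|\tilde g|^2=\chi d_1,\qquad q\,\mathrm E\|\tilde g\|_1=(1-\chi)d_1.$$
In particular $\chi(q)<1$ for $q>0$. The conditional excess of $|\mathcal N|$ over $q$ is stochastically decreasing in $q$, so $\chi(q)$ decreases, from $1$ to $0$. The hypotheses therefore give $\chi\le1-c$, $R^2\asymp n$, $\tau\le C$ and $q\le C\sqrt{\ln n}$.

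Write $\approx$ for equality up to $O(n^{2/3})$. Outside an event of probability $C\exp(-n^{c})$, we have $|h|^2\le2n$ and
$$h'\Gamma^ih\approx d_i\ \ (i=1,2),\qquad m_0'h\approx0,\qquad m_0'\Gamma h\approx0,\qquad \mathcal L(m^*)\approx\mathrm E\mathcal L(m^*),$$
$$|F(m^*)-\mathrm EF(m^*)|\le n^{1/3},\qquad |\tilde g|=\sqrt{\chi d_1}+O(n^{1/6}),\qquad q\|\tilde g\|_1\approx(1-\chi)d_1.$$
The last relation is Bernstein's inequality, using $\sum_j\mathrm E|\tilde g_j|^l\le d_1\mathrm E|\mathcal N|^l$. The others follow from Gaussian concentration, using $\|\Gamma\|\le1$ and $\|A(I-\Gamma)\|\le\sqrt\kappa$.

Put $\xi=m^*-\tau h=m_0-\tau\Gamma h$, so that $\nabla\mathcal L(m^*)=-\kappa\xi$. On the same event,
$$|\xi|^2\approx R^2,\qquad -\xi'h\approx\tau d_1\approx R|\tilde g|,\qquad \xi'm^*\approx(1-\chi)R^2. \tag{17}$$
Define
$$\Phi(\alpha,m)=\mathcal L(m)+q\kappa R\|\alpha\|_1,\qquad \Phi^*=\mathrm E\mathcal L(m^*)+\kappa(1-\chi)R^2=O(n).$$

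*Step 2: an upper bound for the minimum.* Take $\alpha=(1+Mn^{-1/3})R\tilde g/d_1$, with $M$ a constant. By (17),
$$|m^*-|\alpha|h|^2\approx R^2(1+2\chi Mn^{-1/3}),\qquad (g'\alpha)^2\approx R^2(1+2Mn^{-1/3}).$$
For large $n$ the implied constants do not depend on $M$. Since $\chi\le1-c$, a large $M$ gives $(\alpha,m^*)\in\mathcal A$. Also $\Phi(\alpha,m^*)\le\Phi^*+C_1n^{2/3}$.

Apply (16) to the compact convex set $\{\Phi(\alpha,m)\le\Phi^*+C_1n^{2/3},\ |m|\le n\}$. This gives $\min\Phi\le\Phi^*+C_1n^{2/3}$ with the required probability.

*Step 3: near minimisers in $\mathcal A$.* Let $(\alpha,m)\in\mathcal A$ satisfy $\Phi(\alpha,m)\le\Phi^*+(C_1+1)n^{2/3}$. Then $|Am|+q\|\alpha\|_1\le C\sqrt n$. Put $z=m-|\alpha|h$ and $\Delta=m-m^*$. We have
$$|z|\le g'\alpha\le q\|\alpha\|_1+|\tilde g||\alpha|. \tag{18}$$
Because $\Gamma\preceq I$ and $\Gamma\preceq A'A/\kappa$,
$$|\alpha||\Gamma^{1/2}h|\le|Am|/\sqrt\kappa+|z|\le C\sqrt n+|\tilde g||\alpha|.$$
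Now $|\Gamma^{1/2}h|-|\tilde g|\ge c\sqrt n$, so $|\alpha|\le C$ and $|z|\le C\sqrt n$.

Expanding $\mathcal L$ at $m^*$ and using (17) and (18),
$$\begin{aligned}\Phi(\alpha,m)&=\mathcal L(m^*)+\kappa\xi'm^*+\tfrac12|A\Delta|^2-\kappa\xi'z-\kappa|\alpha|\xi'h+q\kappa R\|\alpha\|_1\\&\ge\Phi^*+\tfrac12|A\Delta|^2+\kappa(|\xi||z|-\xi'z)-Cn^{2/3}.\end{aligned}$$
Thus $|A\Delta|\le Cn^{1/3}$. With $\sigma=|z|/|\xi|$, we also obtain $|z-\sigma\xi|^2=2\sigma(|\xi||z|-\xi'z)\le Cn^{2/3}$. Hence
$$\big|\Delta-(|\alpha|-\tau)h-(\sigma-1)\xi\big|\le Cn^{1/3}. \tag{19}$$

The identity $\kappa m_0=A'(\bar u-Am_0)$ gives $|m_0'\Delta|\le Cn^{5/6}$. Taking the inner product with $m_0$ in (19) yields $\sigma-1=O(n^{-1/6})$. Applying $\Gamma^{1/2}$ in (19) then yields $|\alpha|-\tau=O(n^{-1/6})$. Consequently $|\Delta|\le Cn^{1/3}$ and $|F(m)-\mathrm EF(m^*)|\le Cn^{1/3}$.

*Step 4: transfer.* Consider the pairs with $\Phi(\alpha,m)\le\Phi^*+(C_1+1)n^{2/3}$ for which $||\alpha|-\tau|\ge C'n^{-1/6}$ or $|F(m)-\mathrm EF(m^*)|\ge C'n^{1/3}$. They form a deterministic closed set. For large $C'$, Step 3 shows that this set misses $\mathcal A$ on the event of Step 1. Inequality (15) and Step 2 complete the proof. ■

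We next analyse the limit at a unit root. Put
$$b_1=\langle L\rangle_0,\qquad b_2=\langle LWL\rangle_0,\qquad c_\kappa=\frac{\pi-\gamma_1}{2\kappa\gamma_1},\qquad B_\kappa=c_\kappa(1+b_2)-\kappa c_\kappa^2(b_1-b_2).$$
A linear transformation of $x_t$ only reparametrises $a_\kappa$, so we may use any coordinates.

**Lemma 3** *Let $\phi=1$. Then $0<b_2\le b_1$ and $c_\kappa>0$.*

*(i) Under Condition E, $a_\kappa=(-c_\kappa\varrho',0')'$ and*
$$\mathcal C(\kappa)=1+b_2-\rho^2B_\kappa+\kappa\tau^2(b_1-b_2). \tag{20}$$

*(ii) If $2/3\le\pi<1$, then $B_\kappa<3\pi b_2$ for every $\kappa>0$.*

*(iii) With or without Condition E, (7) holds. As $\kappa\to\infty$, also $\gamma_1\sim2\gamma_2\sim\frac12\sqrt{\pi/\kappa}$ and $\mathrm E(\mu_0^\kappa)^2\to0$.*

**Proof of Lemma 3.** In this proof $\nabla$ denotes the forward difference, $(\nabla\mu)_t=\mu_{t+1}-\mu_t$. Then $D'\bar e=\nabla'e$, and $\nabla+\nabla'=-\nabla'\nabla=-D'D$. Summing the equations that define a column of $L$ gives
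$$\sum_{s<t}w_sL_{st}=P_t^-L_{tt},\qquad \sum_sw_sL_{st}=1,\qquad |\kappa(\nabla L)_{st}|\le1. \tag{21}$$
The last bound holds because $\kappa(\nabla L)_{st}$ is, up to sign, a partial sum of the second series. By (14),
$$b_1=\mathrm E\frac1{P_0^-+P_0^+},\qquad \gamma_1=\pi\,\mathrm E\frac1{1+P_0^-+P_0^+}. \tag{22}$$
Moreover $b_1-b_2=\kappa\langle L\nabla'\nabla L\rangle_0\ge0$. These facts give the opening assertions.

(i) Time reversal preserves the law of the labels and exchanges $\nabla$ with $\nabla'$. In an expectation containing a single $\nabla$ or $\nabla'$, we may therefore replace it by $-\nabla'\nabla/2$. Since $\kappa\nabla'\nabla L=I-WL$,
$$\kappa\langle\nabla LW\rangle=-\tfrac12(\pi-\gamma_1),\qquad \kappa\langle L\nabla'\rangle_0=-\tfrac12,\qquad \kappa\langle LW\nabla L\rangle_0=\tfrac12b_2.$$

By independence, the coefficient on $s$ is zero. As a function of the coefficient $a_1$ on $\varepsilon_1$,
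$$Q=\pi-\gamma_1+\kappa\gamma_1|a_1|^2+(\pi-\gamma_1)\varrho'a_1. \tag{23}$$
Hence $a_1=-c_\kappa\varrho$ and $\mu^\kappa=LWu+\kappa L\nabla'(\tau h-c_\kappa\varrho'\varepsilon_1)$. The identities above give $\mathrm E_0u_0\mu_0^\kappa=c_\kappa\rho^2/2$ and
$$\mathrm E_0(\mu_0^\kappa)^2=b_2-c_\kappa\rho^2b_2+\kappa(c_\kappa^2\rho^2+\tau^2)(b_1-b_2).$$
This proves (20).

(ii) Write $\bar P=\mathrm EP_0^-$ and $\bar c=\bar P/\kappa$. Jensen's inequality in (22) gives
$$\frac1{1+2\bar P}\le\frac{\gamma_1}\pi\le\frac{b_1}{1+b_1}.$$
Therefore $c_\kappa\le\bar c$ and $2\kappa c_\kappa b_1\ge1$. The second inequality implies
$$B_\kappa\le c_\kappa/2+b_2(c_\kappa+\kappa c_\kappa^2). \tag{24}$$
The map in (14) is strictly concave, and $w_t$ is nondegenerate. Hence $\bar P<\kappa(\bar P+\pi)/(\kappa+\bar P+\pi)$, which is equivalent to
$$\kappa\bar c^2+\pi\bar c<\pi. \tag{25}$$

It remains to bound $b_2$ from below. By (21), the weights $w_sL_{st}/(P_t^-L_{tt})$, $s<t$, sum to one. Let $1/N_t^-$ be the sum of their squares, so that $N_t^-$ is the effective number of observations on the left. Define $N_t^+$ by reflection. The most recent nonzero weight is at least $1/(\kappa+1)$, so $1\le N_t^-\le(\kappa+1)^2$.

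Abbreviate $P=P_t^-$, $N=N_t^-$ and $\tilde N=N_{t+1}^-$. If $w_t=0$, then $\tilde N=N$. If $w_t=1$, the old weights are multiplied by $P/(P+1)$ and a weight $1/(P+1)$ is added. In that case
$$\tilde N=\frac{(P+1)^2N}{P^2+N},\qquad \tilde N-N=\frac{\tilde N(2P+1-N)}{(P+1)^2}.$$
This map is increasing in $N$ and fixes $2P+1$. So $N$ and $\tilde N$ lie on the same side of $2P+1$.

Let $H'(x)=(x+1)^2/x$, so that $H$ is convex on $[1,\infty)$. When $w_t=1$,
$$H(\tilde N)-H(N)\le H'(\tilde N)(\tilde N-N)=\Big(\frac{\tilde N+1}{P+1}\Big)^2(2P+1-N)\le4(2P+1-N).$$
The last step holds for either sign of $2P+1-N$. Now take expectations, using stationarity and the independence of $w_t$ from $(P,N)$. This gives $\mathrm EN\le2\bar P+1$.

When $w_0=0$, put $\upsilon=P_0^-/(P_0^-+P_0^+)$. Then
$$(LWL)_{00}=\frac{\upsilon^2}{N_0^-}+\frac{(1-\upsilon)^2}{N_0^+}\ge\frac1{N_0^-+N_0^+}.$$
By Jensen's inequality, $b_2\ge1/\{2(2\bar P+1)\}$. Combining this with (24) and (25),
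$$B_\kappa/b_2\le\bar c(2\bar P+1)+\bar c+\kappa\bar c^2=3\kappa\bar c^2+2\bar c<3\pi-(3\pi-2)\bar c\le3\pi.$$

(iii) *The smoother for large $\kappa$.* Write $P=P_t^-$ and $\tilde P=P^-_{t+1}$. Recursion (14) implies
$$P+w_t-\tilde P\ge\tilde P^2/\kappa,\qquad 1/\tilde P=1/(P+w_t)+1/\kappa.$$
Taking expectations gives $\mathrm EP^2\le\pi\kappa$ and $\pi\,\mathrm E\{P(P+1)\}^{-1}=1/\kappa$.

Thus $Y=P(P+1)/(\pi\kappa)$ satisfies $\mathrm EY\le1+o(1)$ and $\mathrm EY^{-1}=1$. It follows that $\mathrm E(Y^{1/2}-Y^{-1/2})^2\to0$. So $Y\to1$ in probability, and $Y^{-1}\to1$ in mean by Scheffé's lemma. The bound $\sqrt{\pi\kappa}/P\le Y^{-1/2}+Y^{-1}/\sqrt{\pi\kappa}$ gives uniform integrability. By (22),
$$b_1\sim\frac1{2\sqrt{\pi\kappa}},\qquad \gamma_1\sim\pi b_1,\qquad c_\kappa\sim2\pi b_1,\qquad \kappa c_\kappa^2\to\pi.$$

In finite samples, a diagonal entry of $L$ is convex in $\kappa$, and $\kappa\,\partial_\kappa L=LWL-L$. Passing the tangent inequality to the limit gives, for every $t>0$,
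$$b_1(t\kappa)\ge b_1(\kappa)-(t-1)\{b_1(\kappa)-b_2(\kappa)\}.$$
Divide by $b_1(\kappa)$, let $\kappa\to\infty$, and then let $t\to1$ from each side. This gives $b_2\sim b_1/2$. The same argument gives $\gamma_2\sim\gamma_1/2$. Hence
$$b_2-\rho^2B_\kappa=\{1-3\pi\rho^2+o(1)\}\,b_1/2. \tag{26}$$

*General short-run dynamics.* In suitable coordinates, the Beveridge–Nelson decomposition is $e_t=(f_t',0')'+v_t-v_{t-1}$. Here $f_t$ is a linear function of $\varepsilon_t$ with identity covariance, $\varrho=\mathrm Ef_tu_t$ has length $\rho$, and $v$ is a causal linear process with summable coefficients. The second block $v_2$ has nonsingular variance, because its difference is the second block of $e$.

With $\bar v_t=v_{t-1}$, $a=(a_1',a_2')'$ and $\tilde u=u-\bar va$,
$$\bar\mu(a)=LWu+\kappa L\nabla'fa_1+(I-LW)\bar va,$$
$$Q(a)=\mathrm E\,\tilde u_0\{(W-WLW)\tilde u\}_0+\kappa\gamma_1|a_1|^2-2\kappa\,\mathrm E\,f_0'a_1(\nabla LW\tilde u)_0.$$

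We have $\mathrm Eu_0\bar v_0=0$, $0\le L_{0t}\le L_{00}$ and $\mathrm EL_{00}\le b_1$. Use these facts, (21), and the summability of the covariances. They show that $Q(a)$ equals (23) plus $\pi a'\operatorname{Var}(v_0)a$, up to two remainders. The first is a bilinear form in $(a_1,a)$ with bounded coefficients. The second is a quadratic polynomial in $a$ with coefficients $O(b_1)$.

The first-order conditions are therefore
$$2\kappa\gamma_1a_1+(\pi-\gamma_1)\varrho=O(b_1+|a|),\qquad \operatorname{Var}(v_{2,0})a_2=O(|a_1|+b_1+b_1|a|).$$
Since $\kappa\gamma_1\asymp1/b_1$, they give $|a_\kappa|=O(b_1)$ and $a_1=-c_\kappa\varrho+O(b_1^2)$.

Compare $\bar\mu_0(a_\kappa)$ with $(LWu-\kappa c_\kappa L\nabla'f\varrho)_0$, whose $L^2$ norm is $O(b_1^{1/2})$. The difference is
$$\{\kappa L\nabla'f(a_1+c_\kappa\varrho)+(I-LW)\bar va_\kappa\}_0.$$
By (21) and $\kappa\langle L\nabla'\nabla L\rangle\le b_1$, it has $L^2$ norm $O(b_1)$ and covariance $O(b_1^2)$ with $u_0$. The same bounds hold under $\mathrm E_0$. Thus (20) remains valid up to $O(b_1^{3/2})$.

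Finally, up to a time shift,
$$D\bar\mu-\bar ea_\kappa=\nabla LW\tilde u-(I-\kappa\nabla L\nabla')fa_1.$$
The spectral density of $\tilde u$ is bounded, so $\kappa r\le C(\gamma_1-\gamma_2)+2\kappa|a_1|^2\gamma_2\le C\gamma_1$. Since $\gamma_1\to0$ forces $\chi\to0$, we get $\kappa\tau^2\le C\chi/(1-\chi)\to0$. Together with (26), this proves (7) and $\mathrm E(\mu_0^\kappa)^2=O(b_1)$. ■

**Lemma 4** *Let $0<\phi<1$, $k=1$ and $e_t=\varepsilon_t$. As $\kappa\to\infty$, we have $\gamma_1\to0$, $\mathrm E(\mu_0^\kappa)^2\to0$ and*
$$\mathrm E_0\{u_0-\bar\mu_0(a_\kappa)\}^2=1+\frac{\pi\phi^2(2-3\pi\vartheta^2)}{(1-\phi^2)^3\kappa^2}+O(\kappa^{-3}).$$

**Proof of Lemma 4.** Let $\Sigma=(D'D)^{-1}$, with entries $\phi^{|s-t|}/(1-\phi^2)$. Then $L=\Sigma/\kappa+O(\kappa^{-2})$ in operator norm. With $\bar x=D^{-1}\bar e$,
$$\bar\mu(a)=LWu+a(I-LW)\bar x,\qquad Q(a)=\mathrm E(u-a\bar x)_0\{(W-WLW)(u-a\bar x)\}_0.$$
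We have $\mathrm Eu_0\bar x_0=0$ and $\mathrm E\bar x_0^2=1/(1-\phi^2)$. Put $b=\sum_t\Sigma_{0t}\mathrm Eu_0\bar x_t=\vartheta\phi/(1-\phi^2)^2$. Minimising $Q$ gives
$$a_\kappa=-\pi b(1-\phi^2)/\kappa+O(\kappa^{-2}).$$

Let $\varsigma=\phi^2(1-\phi^2)^{-3}\kappa^{-2}$. Up to $O(\kappa^{-3})$,
$$\mathrm E_0\bar\mu_0^2=2\pi\varsigma+\frac{2\pi ba_\kappa}\kappa+\frac{a_\kappa^2}{1-\phi^2}=(2\pi-\pi^2\vartheta^2)\varsigma,\qquad \mathrm E_0u_0\bar\mu_0=-\frac{\pi ba_\kappa}\kappa=\pi^2\vartheta^2\varsigma.$$
These give the expansion.

Also $\gamma_1\asymp\kappa^{-1}$ and $\gamma_2=O(\kappa^{-2})$. Since $D\bar\mu-\bar ea_\kappa=DLW(u-a_\kappa\bar x)$, we have $r=O(\kappa^{-2})$. Hence $\tau^2=O(\kappa^{-1})$ and $\mathrm E(\mu_0^\kappa)^2\to0$. ■

The last two lemmas return to the LASSO.

**Lemma 5** *Let $0<\theta_1<\theta_2$. There are a compact set $\mathcal K_0\subset\mathcal K$ and random $\kappa=\kappa(\lambda)\in\mathcal K_0$ such that, uniformly in $\lambda\in[\theta_1\lambda_n,\theta_2\lambda_n]$ and up to $o_p(1)$,*
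$$\hat a=a_\kappa,\qquad|\hat\alpha|=\tau,\qquad|\hat\mu|^2/n=\mathrm E(\mu_0^\kappa)^2,\qquad|V(f-\hat\mu)|^2/n=(1-\pi)\mathrm E_0(f_0-\mu_0^\kappa)^2$$
*for $f=u,\eta$. The same holds when $\beta$ is not penalised. One can take $\min\mathcal K_0\to\infty$ as $\theta_1\to\infty$.*

*If $\zeta<\infty$, put*
$$\theta(\kappa)=\frac{q\kappa\sqrt r}{\pi\sqrt{(1-\chi\gamma_2/\gamma_1)\ln(2+\zeta)}}.$$
*Whenever $\kappa'<\kappa''$ lie in $\mathcal K$ and $\theta(\kappa')<\theta<\theta(\kappa'')$, one can take $\kappa(\theta\lambda_n)\in[\kappa',\kappa'']$.*

**Proof of Lemma 5.** *Calibration.* Set $\Lambda(\kappa)=0$ when $d_1\ge p$. Since $d_2<d_1$, the function $\Lambda(\cdot)$ is continuous.

Fix $\bar\kappa$. For $\kappa\le\bar\kappa$, the eigenvalue formulas give
$$d_1(\kappa)\ge d_1(\bar\kappa),\qquad (d_1-d_2)(\kappa)\ge(\kappa/\bar\kappa)(d_1-d_2)(\bar\kappa).$$
Also $|m_0|\le2|u|$, because $m=DWu$ solves $Am=\bar u$. By Lemma 1, w.p.a.1,
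$$q_n\le C\sqrt{\ell_n}\quad\text{and}\quad\kappa R\le C\sqrt{\kappa n}\qquad\text{for all }\kappa\le\bar\kappa, \tag{27}$$
where $C$ depends on $\bar\kappa$.

In the other direction, $\Lambda(\kappa)\ge q_n\kappa|m_0|$. The probability limit of $q_n\kappa|m_0|/\sqrt{n\ell_n}$ tends to infinity with $\kappa$. To see this, use (13) in two cases:

- If $\zeta<\infty$, then $q\to\infty$, while $\kappa(\gamma_1-\gamma_2)$ is positive and nondecreasing.
- If $\zeta=\infty$, then $q_n^2/\ell_n\to2$, while $\kappa(\gamma_1-\gamma_2)\to\infty$ by Lemma 3(iii).

By the intermediate value theorem, w.p.a.1 each integer $j=\lceil|T|\lambda\rceil$ arising from the given interval equals $\Lambda(\kappa_j)$, with $\kappa_j$ below a fixed constant. Set $\kappa(\lambda)=\kappa_j$.

By (27), $\kappa_j$ and $q_n$ are bounded away from zero. Thus $d_1\le(1-c)p$, the $\kappa_j$ lie in a compact subset of $\mathcal K$, and the hypotheses of Lemma 2 hold with fixed constants. Bound (27) also shows that the $\kappa_j$ exceed any given $\bar\kappa$ once $\theta_1$ is large.

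The argument below applies to any such root. The last assertion of the lemma therefore follows from $\Lambda(\kappa)/(|T|\lambda_n)\to\theta(\kappa)$ and the intermediate value theorem.

*The fit with $\beta$ unpenalised.* Condition on $(u,\varepsilon)$ and the labels. By (10), after division by $C\ln n$, each of the functions
$$\sqrt n\,a_i(m),\qquad|\mu(m)|,\qquad|V\{f-\mu(m)\}|$$
is an admissible $F$ in Lemma 2. Apply that lemma at every $j$. There are $O(\sqrt{n\ln n})$ values of $j$, so a union bound applies.

Let $\alpha^\circ$ minimise $\Phi_\Lambda(\alpha)=\mathcal L(G\alpha)+\Lambda\|\alpha\|_1$, where $\Lambda=|T|\lambda$. Comparison with zero gives $\|\alpha^\circ\|_1\le C\sqrt n$. Hence $\alpha^\circ$ minimises $\Phi_j$ up to $C\sqrt n$, and Lemma 2 covers it.

By Gaussian concentration, $\mathrm EF(m^*)$ may be replaced by $F(m^*)$ for a single independent $h$, simultaneously in $j$. Lemma 1 gives $\tau_n-\tau\to0$ uniformly, and then gives the stated limits. In particular, $a^\circ=a(G\alpha^\circ)$ is uniformly bounded w.p.a.1.

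*The penalised fit.* Compare (8) at $(\hat a,\hat\alpha)$ and at $(a^\circ,\alpha^\circ)$:
$$\Phi_\Lambda(\hat\alpha)+\tfrac12|W\{\hat\mu-\mu(G\hat\alpha)\}|^2\le\min\Phi_\Lambda+\Lambda\|\beta^0+a^\circ\|_1=\min\Phi_\Lambda+O(\sqrt{n\ln n}).$$
So Lemma 2 covers $\hat\alpha$ as well. By (10) with $m=0$, the differences $\hat a-a(G\hat\alpha)$ and $\{\hat\mu-\mu(G\hat\alpha)\}/\sqrt n$ vanish uniformly. The same limits follow. ■

**Lemma 6** *For each $\delta>0$ there is $\theta_*$ such that, w.p.a.1, for all $\lambda\in[\theta_*\lambda_n,\bar\lambda_n]$ and $f=u,\eta$,*
$$|\hat a|^2+|\hat\alpha|^2+|W\hat\mu|^2/n\le\delta,\qquad |V(f-\hat\mu)|^2/n\ge(1-\pi)\mathrm Ef_0^2-\delta.$$

**Proof of Lemma 6.** Fix $\epsilon\in(0,1)$. By Lemmas 3–5, there is $\theta\ge1$ such that the fit at $\theta\lambda_n$ with $\beta$ unpenalised has $|\mu^\circ|^2\le\epsilon n$ w.p.a.1. With $\Lambda^\circ=|T|\theta\lambda_n$, its first-order conditions are
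$$X'W(u-\mu^\circ)=0,\qquad\|Z'W(u-\mu^\circ)\|_\infty\le\Lambda^\circ.$$

For $\Lambda\ge2\Lambda^\circ$, compare (8) with its value at $(a,\alpha)=(0,0)$:
$$\tfrac12|W\hat\mu|^2+\Lambda\|\hat\alpha\|_1\le u'W\hat\mu+\Lambda\|\beta^0\|_1\le\Lambda^\circ\|\hat\alpha\|_1+|\mu^\circ||W\hat\mu|+o(n).$$
Therefore
$$|W\hat\mu|^2\le C\epsilon n,\qquad\sqrt{\ell_n}\,\|\hat\alpha\|_1\le C\epsilon\sqrt n. \tag{28}$$

We use the matrix deviation inequality (Liaw et al., 2017). For a standard Gaussian matrix $G_1$ with $d$ rows and a bounded set $\mathcal U$, it states that
$$\mathrm E\sup_{\alpha\in\mathcal U}\big||G_1\alpha|-\sqrt d|\alpha|\big|\le C\,\mathrm E\sup_{\alpha\in\mathcal U}|g'\alpha|.$$
Take $\mathcal U=\{\alpha:c_1\sqrt n|\alpha|+M\sqrt{\ell_n}\|\alpha\|_1\le1\}$. Soft thresholding at $q=\sqrt{M\ell_n}$, as in (18), shows that the right side is arbitrarily small for large $M$, whatever the fixed $c_1>0$. The radius of $\mathcal U$ tends to zero.

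By Gaussian concentration, for any projection $\Pi_1$ independent of $G$, w.p.a.1 and for all $\alpha$,
$$\big||\Pi_1G\alpha|-\sqrt{\operatorname{rank}\Pi_1}\,|\alpha|\big|\le c_1\sqrt n|\alpha|+M\sqrt{\ell_n}\|\alpha\|_1. \tag{29}$$

Let $\Pi_1$ project on the vectors supported on $T_2$ and orthogonal to the columns of $E$. Its rank is at least $cn$, and $|\Pi_1G\hat\alpha|=|\Pi_1D\hat\mu|\le2|W\hat\mu|$. With $c_1$ small, (28) and (29) give $|\hat\alpha|^2\le C\epsilon$.

Using (29) with $\Pi_1=I$ then gives $|G\hat\alpha|^2\le C\epsilon n$. By (10), $|\hat a|^2+|D\hat\mu|^2/n\le C\epsilon$. None of these constants depends on $\epsilon$.

Finally, consider the held-out dates with $t-t'\le J$. Over these dates, $n^{-1}\sum f_t^2$ converges to $(1-\pi)\{1-(1-\pi)^J\}\mathrm Ef_0^2$, and (9) gives $n^{-1}\sum\hat\mu_t^2\le CJ^2\epsilon$. The other held-out dates contribute nonnegative terms to $|V(f-\hat\mu)|^2$. Choose $J$ large, then $\epsilon$ small, and take $\theta_*=2\theta$. The triangle inequality completes the proof. ■
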